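# Step Length 3/2 and Superlinear Convergence of the Kojima–Shindoh–Hara Search Directions for the SDP and the Monotone SDLCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kojima–Shindoh–Hara (KSH) family of search directions, which contains the HKM and Nesterov–Todd directions, has a maximal monotone subspace as a free parameter. We ask whether this freedom can make every step of a feasible interior-point method reduce the duality gap superlinearly. We consider monotone SDLCPs having an interior point and a strictly complementary solution, and iterates in a narrow neighborhood of the central trajectory. There the answer depends on the step length and not on the parameter. Suppose that both solution matrices are nonzero and the step lengths stay away from 3/2. Then, from suitable and arbitrarily well centered starting points, no choice of directions divides the gap by a large constant at every step. With a schedule whose step lengths tend alternately to 1 and 3/2, every choice gives local Q-superlinear convergence. Related schedules give $O(\sqrt n\log(1/\epsilon))$ algorithms. One has Q-order 1.1 per linear system for arbitrary KSH directions. When the solution is unique, another is Q-quadratic per two linear systems for the HKM and Nesterov–Todd directions.

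**Key words** Interior-Point Algorithm, Semidefinite Program, Semidefinite Linear Complementarity Problem, Search Direction, Superlinear Convergence

## 1. Introduction.

Shida, Shindoh and Kojima [18] describe search directions for the SDP (semidefinite program) and the monotone SDLCP (semidefinite linear complementarity problem) as intersections of monotone and antitone affine subspaces. Their subspace $\mathcal L_4$ gives the KSH family [9]. It depends on an arbitrary maximal monotone subspace $\widetilde{\mathcal F}$ of pairs of skew-symmetric matrices. The family includes the two HKM directions [3, 9, 14] and the NT (Nesterov–Todd) direction [8, 16]. Since a direction exists for every $\widetilde{\mathcal F}$, an algorithm may choose $\widetilde{\mathcal F}$ anew at each iteration.

For linear programs, polynomial methods are known in which the gap decreases Q-superlinearly at every step [11], or Q-quadratically at every second step [22]. For the SDP, quadratic convergence is known for the Alizadeh–Haeberly–Overton direction [1, 7] and its boundedly scaled relatives [4]. See [13] for recent work on the associated paths.

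Less is known for the KSH family. Kojima, Shida and Shindoh [6] pointed out a difficulty in extending the linear programming analysis, and obtained superlinear convergence through additional centering. Luo, Sturm and Zhang [10] follow each NT predictor by several correctors. Their order per cycle is below 2 and tends to 2 as the number of correctors grows. Yamashita and Yabe [21] prove two-step superlinear convergence for HKM and NT, and Sim [19] treats feasibility problems. All these methods keep spending steps on centering.

This note asks whether a good choice of $\widetilde{\mathcal F}$, target and step length can make *every* step fast. A small example shows what happens. Consider the SDP whose primal-dual feasible pairs are

$$X=\begin{pmatrix}1&x_1\\x_1&x_2\end{pmatrix},\qquad Y=\begin{pmatrix}y&0\\0&1\end{pmatrix}.$$

For a target $\nu\ge0$, one of the HKM directions has $dy=\nu-y$ and $dx_1=-x_1(1+\nu/y)/2$. After a step of length $\alpha$,

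$$x_1^+=\Big(\frac32-\alpha-\frac{y^+}{2y}\Big)x_1 .$$

If $\alpha\le1$ and $y^+\le y/2$, then $|x_1^+|\ge|x_1|/4$. The gap exceeds $x_1^2$, so such steps give at best linear convergence when $x_1\neq0$. The obstruction disappears at $\alpha=3/2$.

We show that, near the central trajectory and under strict complementarity, the number 3/2 plays this role for the whole family. To our knowledge, the resulting algorithms are the first for general strictly complementary problems in which every HKM or NT step is eventually superlinear. For problems with a unique solution, they also seem to be the first to reach order 2 with two such steps.

Steps longer than the Newton step are a classical remedy at singular roots [5], and a related idea is used for linear complementarity problems without strict complementarity [12]. Here they are needed even at a unique, strictly complementary solution. The nonanalytic off-central HKM paths of Sim and Zhao [20] are a related phenomenon in continuous time.

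Section 2 derives an expansion shared by all KSH directions. Section 3 contains the main theorem (Theorem 3.1) and the polynomial algorithms (Corollary 3.4). Section 4 discusses their scope.

## 2. Basic Lemmas.

Let $\mathcal S$ be the space of $n\times n$ real symmetric matrices. We write $A\bullet B=\mathrm{Tr}\,A^TB$ and $\mathrm{sym}\,A=(A+A^T)/2$, and use $\|\cdot\|$ for the Frobenius norm of a matrix or a pair of matrices. Note that

$$\|(A,B)\|\le\|A+B\|\quad\text{if } A\bullet B\ge0. \tag{1}$$

Let $\mathcal F\subset\mathcal S\times\mathcal S$ be a maximal monotone affine subspace. Thus its direction space $\mathcal F_0$ has dimension $\dim\mathcal S$, and $dX\bullet dY\ge0$ on $\mathcal F_0$. The SDLCP asks for a positive semidefinite pair $z=(X,Y)\in\mathcal F$ whose *gap* $X\bullet Y$ is zero. A solution is *strictly complementary* if $X+Y\succ O$. A point of $\mathcal F$ is *interior* if $X,Y\succ O$. If there is an interior point, then for each $\mu>0$ exactly one interior point $z(\mu)$ satisfies $XY=\mu I$ [9].

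A *KSH direction* with *target* $\nu\ge0$ at an interior point is a vector $dz=(dX,dY)\in\mathcal F_0$ such that

$$X(dY+\widetilde Y)+(dX+\widetilde X)Y=\nu I-XY,\qquad \widetilde X\bullet\widetilde Y\ge0 \tag{2}$$

for some skew-symmetric $\widetilde X,\widetilde Y$. By [18, Theorem 3.1], each maximal monotone linear subspace $\widetilde{\mathcal F}$ gives exactly one such direction with $(\widetilde X,\widetilde Y)\in\widetilde{\mathcal F}$. The HKM directions have $\widetilde X=O$ or $\widetilde Y=O$.

We measure centrality by

$$\delta(z,\mu)=\|\mu^{-1}X^{1/2}YX^{1/2}-I\|,$$

with $\delta=\infty$ if $z$ is not interior. Since $|X\bullet Y/(n\mu)-1|\le\delta$, the parameter $\mu$ measures the gap when $\delta$ is small.

A *scaling* is a map $(X,Y)\mapsto(TXT^T,\ \omega T^{-T}YT^{-1})$ with $T$ nonsingular and $\omega>0$; it multiplies $\mu$ and $\nu$ by $\omega$. Scalings preserve monotonicity, $\delta$, the set of KSH directions, and each of the HKM and NT directions. Any interior point can be scaled to $X=Y=V$. The NT direction is then given by $dX+dY=\nu V^{-1}-V$. It satisfies (2) with $\widetilde X=\widetilde Y=Z$, where $VZ+ZV=V\,dX-dX\,V$.

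Let $\theta\in\{0,\frac12,1\}$ and $\rho\in(0,1]$. A *step of type $\theta$ and ratio $\rho$* replaces $(z,\mu)$ by $(z+\alpha\,dz,\ \rho\mu)$. Here $dz$ is any KSH direction with target $\sigma\mu$, and

$$\alpha=1+(1-\rho)\theta,\qquad \alpha(1-\sigma)=1-\rho. \tag{3}$$

As $\rho\to0$, the pair $(\alpha,\sigma)$ tends to $(1,0)$, $(\frac32,\frac13)$ or $(2,\frac12)$, according to the type. For $\rho=1$, every type gives the usual *centering step*.

The first lemma is the standard short-step estimate (cf. [15]), with room for $\alpha>1$.

**Lemma 2.1.** *Let $\delta(z,\mu)\le\beta\le1/24$. A step of any type with $1-\rho\le\beta/\sqrt n$ leads to a pair with $\delta\le\beta$.*

*Proof:* Scale so that $\mu=1$ and $X=Y=V$. Then $\|V-I\|\le\|V^2-I\|\le\beta$ and $\|\sigma I-V^2\|\le2\beta$. Put $H=(dX+\widetilde X,\ dY+\widetilde Y)$. By (1) and (2), $\|H\|\le2\beta+\sqrt2\beta\|H\|$, so $\|H\|\le3\beta$. For $0\le s\le\alpha$,

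$$\begin{aligned}\mathrm{sym}\big((V+s\,dX)(V+s\,dY)\big)={}&(1-s(1-\sigma))I+(1-s)(V^2-I)\\&-s\,\mathrm{sym}\big((V-I)\widetilde Y+\widetilde X(V-I)\big)+s^2\,\mathrm{sym}(dX\,dY).\end{aligned}$$

Since $\alpha\le1+\beta$, the second line has norm at most $10\beta^2$. The whole expression is therefore positive definite. Neither factor can become singular, so $z^+=z+\alpha\,dz$ is interior. At $s=\alpha$ the expression is within $11\beta^2$ of $\rho I$. The inequality $\mathrm{Tr}\,A^2\le\|\mathrm{sym}\,A\|^2$ now gives $\delta(z^+,\rho)\le11\beta^2/\rho\le\beta$. ∎

In the rest of this section, $\mathcal F$ has an interior point and a strictly complementary solution $z^\circ=(X^\circ,Y^\circ)$. Let $m=\operatorname{rank}X^\circ$. Partition matrices as

$$X=\begin{pmatrix}X_B&X_J\\X_J^T&X_N\end{pmatrix},$$

with $X_B$ of order $m$. After a scaling, the only nonzero blocks of $z^\circ$ are $X^\circ_B\succ O$ and $Y^\circ_N\succ O$. Define three orthogonal projections of $\mathcal S\times\mathcal S$:

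- $\Pi_0$ keeps $X_N$ and $Y_B$;
- $\Pi_{1/2}$ keeps the off-diagonal blocks of $X$ and $Y$;
- $\Pi_1$ keeps $X_B$ and $Y_N$.

For $\tau\ne0$ of either sign,

$$S_\tau=\tau^{-2}\Pi_0+\tau^{-1}\Pi_{1/2}+\Pi_1$$

is the scaling with $T=\mathrm{diag}(I,\tau^{-1}I)$ and $\omega=\tau^{-2}$.

Choose a splitting $\mathcal F_0=\mathcal E_0\oplus\mathcal E_{1/2}\oplus\mathcal E_1$ such that

$$\mathcal E_1=\mathcal F_0\cap\ker\Pi_0\cap\ker\Pi_{1/2},\qquad \mathcal E_{1/2}\oplus\mathcal E_1=\mathcal F_0\cap\ker\Pi_0,$$

and write $p=p_0+p_{1/2}+p_1$ for $p\in\mathcal F_0$. The map

$$L_\tau p=S_\tau(\tau^2p_0+\tau p_{1/2}+p_1)$$

is polynomial in $\tau$, with $L_0p=\sum_\theta\Pi_\theta p_\theta$. Since $\Pi_\theta$ is injective on $\mathcal E_\theta$, the map $L_0$ is injective. Its range is monotone by continuity, and maximal because it has dimension $\dim\mathcal S$.

By (1), the map $(X,Y)\mapsto X+Y$ is a bijection from this range onto $\mathcal S$. It sends $L_0\mathcal E_{1/2}$ to block off-diagonal matrices, and the other two summands to block diagonal ones. Hence

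$$\dim\mathcal E_{1/2}=m(n-m). \tag{4}$$

The next lemma is due to Halická [2] for the SDP and to Preiß and Stoer [17] for the SDLCP. The maps $L_\tau$ give a short proof.

**Lemma 2.2.** *The trajectory $z(\mu)$ extends analytically to $\mu=0$. The only nonzero blocks of $z(0)$ are $X_B\succ O$ and $Y_N\succ O$.*

*Proof:* If $z^\circ+p$ is interior, then $z^\circ+L_0p_0$ is a positive definite pair. So the maximal monotone affine subspace $z^\circ+L_0\mathcal F_0$ contains a positive definite pair with $Y=X^{-1}$.

Consider the equation $Y-X^{-1}=O$ for $(X,Y)=z^\circ+L_\tau p$. At the solution just found for $\tau=0$, its derivative in $p$ is nonsingular, because $dY+X^{-1}dX\,X^{-1}=O$ and $dX\bullet dY\ge0$ force $dX=dY=O$. The implicit function theorem gives an analytic solution $p(\tau)$. For small $\tau\ne0$, undoing the scaling gives

$$z(\tau^2)=z^\circ+\tau^2p_0(\tau)+\tau p_{1/2}(\tau)+p_1(\tau).$$

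The right side is analytic and even in $\tau$, hence analytic in $\tau^2$. Finally, $z(0)=\Pi_1(z^\circ+L_0p(0))$, whose two blocks are principal submatrices of positive definite matrices. ∎

After a block diagonal scaling we may assume $z(0)=(P,Q)$, where $P=\mathrm{diag}(I,O)$ and $Q=I-P$. Differentiating $X(\mu)Y(\mu)=\mu I$ at $0$ gives $\Pi_0z'(0)=(Q,P)$. From now on $\tau=\sqrt\mu$ unless stated otherwise. We obtain

$$S_\tau z(\mu)=(I,I)+O(\tau),\qquad S_\tau(\mu z'(\mu))=(Q,P)+O(\tau). \tag{5}$$

The letter $c$ denotes absolute constants. The letter $C$ and the constants in $O(\cdot)$ may depend on $\mathcal F$ and the splitting, but never on the choice of KSH direction. Both $c$ and $C$ may change from line to line.

For $w\in\mathcal F_0$ define

$$|w|=\|L_0w\|,\qquad \|w\|_\mu^2=\frac{|w_0|^2}{\mu^2}+\frac{|w_{1/2}|^2}{\mu}+|w_1|^2,\qquad \Gamma w=\tfrac12w_{1/2}+w_1 .$$

The subspaces $\mathcal E_\theta$ are orthogonal in both norms. Since $L_\tau=L_0+O(\tau)$, we have $\|S_\tau w\|=(1+O(\tau))\|w\|_\mu$.

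**Lemma 2.3.** *Let $\mu$ be sufficiently small, $z=z(\mu)+w\in\mathcal F$ and $b=\|w\|_\mu$. If $\delta(z,\mu)\le1/2$, then $b\le6\,\delta(z,\mu)$. If $b\le1/4$, then $z$ is interior and $\delta(z,\mu)\le2b$.*

*Proof:* By (5), we can follow $S_\tau$ by a scaling with $T=I+O(\tau)$ that takes the central point to $(I,I)$. If $(X,Y)$ is the image of $z$, then $\|(X-I,Y-I)\|=(1+O(\tau))b$. The second assertion follows from $\delta\le\|XY-I\|$.

For the first, put $E=X^{1/2}YX^{1/2}-I$ and $D=X^{1/2}-X^{-1/2}$. The spectral norms of $X^{\pm1/2}$ are at most $1+\|D\|$. The inequality $(X-I)\bullet(Y-I)\ge0$ gives

$$\|D\|^2\le(DX^{-1/2})\bullet E\le\|D\|(1+\|D\|)\delta .$$

Thus $\|D\|\le2\delta\le1$ and $\|X-I\|=\|DX^{1/2}\|\le4\delta$. By symmetry $\|Y-I\|\le4\delta$, and $4\sqrt2<6$. ∎

The following lemma is the basis of all our results. It shows that the parameter $\widetilde{\mathcal F}$ affects only a remainder.

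**Lemma 2.4.** *Let $\mu$ be sufficiently small, $z=z(\mu)+w\in\mathcal F$, $b=\|w\|_\mu\le1/4$ and $0\le\sigma\le2$. Every KSH direction at $z$ with target $\sigma\mu$ has the form*

$$dz=-(1-\sigma)\mu z'(\mu)-w+(1-\sigma)\Gamma w+u,\qquad \|u\|_\mu\le c\,b\,\|\Gamma w\|_\mu+C\tau b. \tag{6}$$

*Proof:* Define $u\in\mathcal F_0$ by the equality in (6), and put $\gamma=\|\Gamma w\|_\mu\le b$. Apply $S_\tau$. Denote the images of $z$, $w$, $\mu z'(\mu)$, $\Gamma w$ and $u$ by $(X,Y)$, $(x,y)$, $(\dot X,\dot Y)$, $(g_x,g_y)$ and $(u_x,u_y)$. The equation of the trajectory and its derivative become

$$(X-x)(Y-y)=I,\qquad (X-x)\dot Y+\dot X(Y-y)=I .$$

Put $H=(H_x,H_y)=(u_x+\widetilde X,\ u_y+\widetilde Y)$, with the skew matrices also scaled. Substitution in (2), whose target is now $\sigma$, gives the exact identity

$$XH_y+H_xY=xy+(1-\sigma)\big(x\dot Y+\dot Xy-Xg_y-g_xY\big). \tag{7}$$

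Let $(\bar x,\bar y)=L_0(\tau^{-2}w_0+\tau^{-1}w_{1/2}+w_1)$ and $(\bar g_x,\bar g_y)=(\frac12\Pi_{1/2}+\Pi_1)(\bar x,\bar y)$. These pairs have norms $b$ and $\gamma$. They differ from $(x,y)$ and $(g_x,g_y)$ by $O(\tau b)$. Also $\|(X-I,Y-I)\|\le b+C\tau$ by (5).

The two matrices of the pair $\Pi_0(\bar x,\bar y)$ have product zero, and the rest of $(\bar x,\bar y)$ has norm at most $2\gamma$. Hence $\|xy\|\le4b\gamma+C\tau b$. By (5), the last bracket in (7) differs by at most $cb\gamma+C\tau b$ from

$$\Omega=\bar xP+Q\bar y-\bar g_x-\bar g_y=\frac12\begin{pmatrix}O&-(\bar x_J+\bar y_J)\\(\bar x_J+\bar y_J)^T&O\end{pmatrix}. \tag{8}$$

This matrix is skew-symmetric, and $\|\Omega\|\le2\gamma$. Thus (7) reads

$$H_x+H_y=(1-\sigma)\Omega+R,\qquad \|R\|\le cb\gamma+C\tau b+(b+C\tau)\|H\| .$$

We have $H_x\bullet H_y=u_x\bullet u_y+\widetilde X\bullet\widetilde Y\ge0$ and $b+C\tau\le1/2$. So (1) gives $\|H\|\le c\gamma+C\tau b$, and therefore $\|R\|\le cb\gamma+C\tau b$.

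Taking symmetric parts removes $\Omega$, $\widetilde X$ and $\widetilde Y$, and leaves $u_x+u_y=\mathrm{sym}\,R$. A second use of (1) proves (6). ∎

## 3. Main Results.

A *$\beta$-sequence* is an infinite sequence of pairs $(z^k,\mu_k)$ with $\delta(z^k,\mu_k)\le\beta$ and $z^{k+1}=z^k+\alpha_k\,dz^k$. Here $\alpha_k>0$, and $dz^k$ is a KSH direction at $z^k$ with some nonnegative target. No rule for these choices is assumed; they may even use knowledge of the solution. We call the sequence *fast* if $\mu_{k+1}\le\beta\mu_k$ for every $k$.

**Theorem 3.1.** *Let $\mathcal F$ be a maximal monotone affine subspace of $\mathcal S\times\mathcal S$ with an interior point and a strictly complementary solution. Let $0<\beta\le1/24$.*

(i) *There is an absolute constant $\kappa>0$ with the following property. Suppose that $0<m<n$, $0<\eta\le1$ and $\beta\le\kappa\eta^2$. Then there are $K,\bar\mu>0$ such that, if $\mu_0\le\bar\mu$ and $w=z^0-z(\mu_0)$ satisfies*

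$$|w_{1/2}|\ge K\mu_0+\sqrt{\mu_0}\,|w_1|, \tag{9}$$

*every fast $\beta$-sequence from $(z^0,\mu_0)$ has a step with $|\alpha_k-3/2|<\eta$. For every $t>0$ there are such starting pairs with $\delta(z^0,\mu_0)\le t$ and $\mu_0\le t^2$.*

(ii) *Let $t>0$ be sufficiently small, $\delta(z^0,\mu_0)\le t$ and $\mu_0\le t^2$. Each of the following schedules produces a fast $\beta$-sequence, whichever KSH directions are used.*

- (a) *Alternate the types $0,\frac12$, with ratios $\rho_k=\big((2/3)^{\lfloor k/2\rfloor}t\big)^{1/5}$. Here $1\le\alpha_k<3/2$ and $\mu_{k+1}/\mu_k\to0$.*
- (b) *Cycle through the types $0,\frac12,1$, with $\rho_0=t^{1/5}$ and $\rho_{k+1}=\rho_k^{1.1}$. Here $\mu_{k+1}/\mu_k^{1.1}$ is constant.*

(iii) *Suppose that the solution is unique, and use the NT direction or an HKM direction. Let $t>0$ be sufficiently small, $\delta(z^0,\mu_0)\le t$ and $\mu_0=t^2$. Alternate a centering step with a step of type $\frac12$, where the first of the latter has ratio $t^{1/5}$ and each subsequent one has the square of the previous ratio. This produces a $\beta$-sequence in which $\mu_{2k+2}/\mu_{2k}^2$ is constant.*

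**Remark 3.2.** Step lengths $\alpha_k\le1$ are covered by (i) with $\eta=1/2$. Since (ii) applies to starting pairs exhibited in (i), the number 3/2 is sharp.

If the solution is unique, then $\mathcal E_1=\{0\}$, because $z(0)+p$ is a solution for every small $p\in\mathcal E_1$. Condition (9) then reads $|w_{1/2}|\ge K\mu_0$, whereas the neighborhood $\{z:\delta(z,\mu_0)\le\beta\}$ has width of order $\sqrt{\mu_0}$ along $\mathcal E_{1/2}$. By Lemma 2.3 and (4), for fixed $\beta$ and $K$ the condition fails only on a fraction $O(\mu_0^{m(n-m)/2})$ of the volume of this neighborhood.

For (iii) we need to improve the remainder in (6) by a factor $\tau$.

**Lemma 3.3.** *Suppose that the solution is unique and that $dz$ is the NT direction or an HKM direction. Fix $r>0$. The following estimates hold as $\mu\to0$, uniformly in $w$ and $\sigma\in[0,1]$, with constants depending also on $r$.*

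(a) *If $|w_0|\le\mu/5$ and $|w_{1/2}|\le r\mu$, then $|u_0|=O(\mu^2)$ and $|u_{1/2}|=O(\mu)$.*

(b) *If $|w_0|\le r\mu^2$ and $|w_{1/2}|\le r\mu$, then $|u|=O(\mu^2)$.*

*Proof:* Let $\mu=\tau^2$ with $\tau$ of either sign. Write $w=\mu\xi$, where $|\xi_0|\le1/5$ and $|\xi_{1/2}|\le r$. The scaled point

$$S_\tau z=S_\tau z(\tau^2)+L_\tau(\xi_0+\tau\xi_{1/2})$$

is analytic in $(\xi,\tau)$. At $\tau=0$ it equals the positive definite pair $(I,I)+\Pi_0\xi_0$.

Each of the three directions is defined by a linear equation whose coefficients are analytic in the positive definite pair and the target. The solutions of the homogeneous equation form a maximal and strictly antitone subspace, so its nonzero elements satisfy $dX\bullet dY<0$. This is [18, Theorem 3.1(ii)], applied to $\mathcal L_1$, to $\mathcal L_2$, and to $\mathcal L_2$ with $X$ and $Y$ exchanged.

Write $S_\tau dz=L_\tau p$. By scale invariance, $p$ solves a square linear system with coefficients analytic in $(\xi,\sigma,\tau)$. The system is nonsingular at $\tau=0$, since $L_0$ is injective and has monotone range. Hence $dz=\tau^2p_0+\tau p_{1/2}$, and with it $u$, is analytic in $(\xi,\sigma,\tau)$ near $\tau=0$.

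Moreover $u$ is even in $\tau$, because the unscaled point and target depend only on $\tau^2$. By Taylor's theorem, a bound $O(|\tau|^3)$ for a component of $u$ therefore improves to $O(\tau^4)$, uniformly on compact parameter sets.

In case (a), we have $b\le1/4$ and $\|\Gamma w\|_\mu=O(|\tau|)$. Lemma 2.4 gives $\|u\|_\mu=O(|\tau|)$. Thus $|u_{1/2}|=O(\tau^2)$ and $|u_0|=O(|\tau|^3)$, and the latter improves to $O(\tau^4)$.

In case (b), substitute $\xi_0=\tau^2\zeta$ with $|\zeta|\le r$, which preserves analyticity and evenness. Now $b=O(|\tau|)$, so $\|u\|_\mu=O(\tau^2)$. Thus $|u|=O(|\tau|^3)$, which again improves to $O(\tau^4)$. ∎

*Proof of Theorem 3.1:* Consider one step from $(z,\mu)$ to $(z^+,\mu^+)$ with length $\alpha$ and target $\sigma\mu$. Put

$$a=\alpha(1-\sigma),\qquad \rho=\mu^+/\mu,\qquad w=z-z(\mu),\qquad w^+=z^+-z(\mu^+).$$

Whenever Lemma 2.4 applies,

$$w^+=\sum_\theta\lambda_\theta w_\theta+\alpha u+v,\qquad \lambda_\theta=1-\alpha+a\theta,\qquad v=z(\mu)-a\mu z'(\mu)-z(\mu^+). \tag{10}$$

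**Part (i).** Suppose that a fast $\beta$-sequence satisfies (9) and has $|\alpha_k-3/2|\ge\eta$ for all $k$. Consider any of its steps. By Lemma 2.3, both $\|w\|_\mu$ and $\|w^+\|_{\mu^+}$ are at most $6\beta\le1/4$. The trace of (2) and monotonicity give

$$X\bullet Y+\alpha(n\sigma\mu-X\bullet Y)\le X^+\bullet Y^+\le\tfrac12X\bullet Y .$$

Hence $\alpha\ge1/2$ and $\sigma<2$. So (10) holds, and both $|a|$ and $|1-\alpha|$ are at most $\alpha$.

We first show that $a$ is close to 1. By Lemma 2.2,

$$v=(1-a-\rho)\mu z'(0)+O(\alpha\mu^2),\qquad |v|\le C\alpha\mu .$$

The $\mathcal E_0$-component of $z'(0)$ has norm $\sqrt n$. Take the $\mathcal E_0$-component of (10) and divide by $\mu$. For $\bar\mu$ small enough, this gives $|1-a-\rho|\le c\alpha\beta$. Since $\rho\le\beta$, we get $|a-1|\le c\alpha\beta$.

The assumption $|\alpha-3/2|\ge\eta$ implies $|\alpha-3/2|\ge2\eta\alpha/5$. Since $\lambda_{1/2}=(3/2-\alpha)+(a-1)/2$, it follows that

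$$|\lambda_{1/2}|\ge\alpha(2\eta/5-c\beta),\qquad |\lambda_1|\le2\alpha .$$

Put $e=|w_{1/2}|$ and $g=|w_1|$, and assume inductively that $e\ge K\mu+\tau g$. Then $\|\Gamma w\|_\mu\le2e/\tau$. For $K$ large enough, depending on $\beta$ and the problem, we have $\|u\|_\mu\le c\beta e/\tau$ and $|v|\le\alpha\beta e$. If $\kappa$ is a sufficiently small absolute constant, the other two components of (10) give

$$e^+\ge\alpha(2\eta/5-c\beta)e\ge\alpha\eta e/4,\qquad \tau g^+\le\alpha(2+c\beta)e\le3\alpha e .$$

We may also assume $\sqrt\beta\le\eta/20$. With $\tau^+=\sqrt{\mu^+}\le\sqrt\beta\,\tau$, we obtain

$$K\mu^++\tau^+g^+\le\beta e+3\sqrt\beta\,\alpha e\le5\sqrt\beta\,\alpha e\le e^+ .$$

So the inductive assumption persists. Furthermore,

$$\frac{e^+}{\tau^+}\ge\frac{\eta}{8\sqrt\beta}\cdot\frac e\tau\ge\frac{2e}\tau .$$

The positive quantity $e/\tau$ thus doubles at every step. This contradicts $e/\tau\le\|w\|_\mu\le6\beta$.

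For the last assertion of (i), assume $t\le\beta$. By (4) there is a $w\in\mathcal E_{1/2}$ with $|w|=t\sqrt{\mu_0}/2$. For small $\mu_0$, the point $z(\mu_0)+w$ satisfies (9), and it has $\delta\le t$ by Lemma 2.3.

**Part (ii).** For a step of type $\theta$, (3) gives $a=1-\rho$ and $\lambda_{\theta'}=a(\theta'-\theta)$. Since $\mu^+=(1-a)\mu$, Lemma 2.2 gives $|v|=O(\mu^2)$. Put $b_{\theta'}=\|w_{\theta'}\|_\mu$ and $b^+_{\theta'}=\|w^+_{\theta'}\|_{\mu^+}$. From (6) and (10),

$$b^+_{\theta'}\le\rho^{\theta'-1}\Big(|\theta'-\theta|\,b_{\theta'}+C(b^2+\mu)\Big),\qquad \theta'\in\{0,\tfrac12,1\}. \tag{11}$$

Initially $b\le6t$ and $\mu\le t^2$. In both schedules, the first step gives

$$b_0=O(t^{1.8}),\qquad b_{1/2}=O(t^{0.9}),\qquad b_1\le6t+O(t^2).$$

In schedule (a), the second step gives $b_0=O(t^{1.6})$, $b_{1/2}=O(t^{1.7})$ and $b_1\le3t+O(t^{1.8})$. For small $t$ we therefore have $b\le6t'$ and $\mu\le t'^2$ with $t'=2t/3$. The argument repeats with $t'$ in place of $t$.

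In schedule (b), three applications of (11) give the following bounds on the $b_\theta$, up to constant factors.

| type | ratio | $b_0$ | $b_{1/2}$ | $b_1$ |
|---|---|---|---|---|
| $0$ | $t^{0.2}$ | $t^{1.8}$ | $t^{0.9}$ | $t$ |
| $1/2$ | $t^{0.22}$ | $t^{1.58}$ | $t^{1.69}$ | $t$ |
| $1$ | $t^{0.242}$ | $t^{1.338}$ | $t^{1.569}$ | $t^2$ |

Put $t'=t^{1.331}$. For small $t$, the cycle ends with $b\le6t'$ and $\mu\le t^{2.662}=t'^2$, and the next ratio is $t'^{1/5}$. The argument again repeats.

In both schedules, every iterate has $b=O(t^{0.9})$. For small $t$, this justifies each use of Lemma 2.4 and gives $\delta\le\beta$ by Lemma 2.3. All ratios are at most $t^{1/5}\le\beta$. The stated step lengths and rates follow from (3) and the definitions of $\rho_k$.

**Part (iii).** Put $M=t^{1/5}/\mu_0=t^{-9/5}$. Each step of type $\frac12$ in the schedule has ratio $M\mu$. We show by induction that, before each centering step,

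$$|w_0|\le\mu/5,\qquad |w_{1/2}|\le6\mu . \tag{12}$$

Initially this follows from $b\le6\sqrt{\mu_0}$.

By (10), the centering step replaces $w$ by $w'=u$. Lemma 3.3(a) gives $|w'_0|\le C_1\mu^2$ and $|w'_{1/2}|\le C_1\mu$. In particular, the new point has $\delta=O(\tau)\le\beta$.

The next step has $\lambda_{1/2}=0$ and $|\lambda_0|\le1/2$. By (10) and Lemma 3.3(b),

$$|w^+|\le C_2\mu^2=(C_2/M)\,\mu^+ .$$

The constants $C_1$ and $C_2$ do not depend on $t$. For small $t$ we have $C_2/M\le\beta/2$. This restores (12) and gives $\delta(z^+,\mu^+)\le\beta$. Finally, $\mu_{2k+2}=M\mu_{2k}^2$. ∎

The local schedules can be combined with short steps without knowing any constant that depends on the problem. Start from a pair with $\delta(z^0,\mu_0)\le\beta$, select schedule (ii)(b) or (iii), and repeat the following.

1. Take a step of type $0$ and ratio $1-\beta/\sqrt n$.
2. If $\mu\le2^{-10}$ and $\delta(z,\mu)\le\sqrt\mu$, put $t=\sqrt\mu$ and follow the selected schedule. If one of its steps produces $\delta>\beta$, discard that step and return to 1.

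**Corollary 3.4.** *Let $\beta$ be a sufficiently small absolute constant. For $0<\epsilon\le\mu_0/2$, the algorithm reaches $\mu\le\epsilon$ after computing $O(\sqrt n\log(\mu_0/\epsilon))$ directions, with an absolute implied constant. Suppose also that there is a strictly complementary solution.*

(a) *With schedule* (ii)(b) *and arbitrary KSH directions, the gap converges to zero with Q-order $1.1$ per direction computed.*

(b) *With schedule* (iii)*, a unique solution, and the NT or an HKM direction, the gap converges to zero Q-quadratically per two directions computed.*

*Proof:* By Lemma 2.1 and the test in Step 2, every accepted pair has $\delta\le\beta$. Among any three consecutive directions, at least one yields an accepted step of ratio at most $1-\beta/\sqrt n$. This proves the complexity bound and shows that $\mu\to0$.

Since the gap lies between $(1-\beta)n\mu$ and $(1+\beta)n\mu$, it remains to show that some execution of Step 2 never ends. Suppose otherwise. By Theorem 3.1, the entry test of Step 2 must fail whenever $\mu$ is small enough. So eventually only Step 1 is used.

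In Step 1 we have $|\lambda_\theta|\le\beta$ and $b\le6\beta$. For a sufficiently small absolute $\beta$ and small $\mu$, (6) and (10) give

$$b^+\le\rho^{-1}\big(\beta b+cb^2+C\tau b+C\mu\big)\le b/2+C\mu .$$

Since $\mu^+\ge23\mu/24$, the quotient $b/\mu$ stays bounded. Hence $\delta=O(\mu)$, and the entry test is eventually passed. This is a contradiction. ∎

## 4. Concluding Remarks on Theorem 3.1.

(A) The origin of the number 3/2 is visible in (8). The matrix $\bar xP+Q\bar y$ contains the off-diagonal error only in its lower left block, so symmetrization halves it. A step that removes almost all of the gap has $a\approx1$. By (10), it multiplies the three components of the error by approximately

$$1-\alpha,\qquad \tfrac32-\alpha,\qquad 2-\alpha .$$

The third component is parallel to the solution set, and a linear program has no second component. Unit steps therefore meet no such obstruction in linear programming.

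(B) Part (i) needs a restriction on the starting point. In the example of Section 1, a start with $x_1=0$ behaves like a linear program. Part (i) also concerns only sequences in which every step is fast. It does not exclude methods that insert centering steps, such as those of [6, 10, 21].

(C) The restriction to a narrow neighborhood is used in Lemma 2.4. Far from the central trajectory, the members of the KSH family differ much more. We do not know whether a choice of $\widetilde{\mathcal F}$ can replace the long steps there.

(D) The order 1.1 in (ii)(b) has not been optimized. The rates are asymptotic, the thresholds for $t$ and $\mu$ depend on the problem, and all iterates are feasible. We make no claim about numerical performance.
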